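# Choosing a Near-Optimally Robust Semi-value under Unknown Bounded Noise with $\tilde\Theta(\sqrt n)$ Utility Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Data values depend on the randomness of training, and which semi-value suffers least from it depends on the task. Li and Yu (2023) identified that semi-value for Kronecker noises and asked how it can be determined in advance in general. We answer this question for bounded noises with arbitrary, unknown correlations, measuring robustness by the variance of the centered values. For $n$ data, $\tilde O(\sqrt n/\epsilon^2)$ utility evaluations suffice to find a semi-value whose variance exceeds that of any other by at most $\epsilon$ times the competitor's worst-case variance. This is optimal up to logarithmic factors unless $\epsilon$ is exponentially small. At fixed accuracy, searching the entire family of semi-values is therefore asymptotically cheaper than one run of leave-one-out. The search cannot be confined to weighted Banzhaf values, and extending it to all probabilistic values takes $\Omega(n/\epsilon^2)$ evaluations. For bounded utilities, the same sublinear budget also estimates, for all semi-values at once and with explicit additive errors, the moments that determine their Pearson correlation across seeds and with a given set of mislabeled data.

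## 1 Introduction

Value-based data valuation scores each training datum by a weighted average of its marginal contributions. The weights must be chosen. Candidates include the Shapley value (Ghorbani and Zou 2019), Beta Shapley values (Kwon and Zou 2022a) and the Banzhaf value (Wang and Jia 2023). Because training is random, this choice affects how much the scores change from one seed to the next.

Wang and Jia (2023) showed that the Banzhaf value is the safest when nothing is known about the noise. Li and Yu (2023) observed that other semi-values often do better. They proved that if the covariance of the noise is a Kronecker power of a suitable $2\times2$ matrix, the most robust semi-value is an explicit weighted Banzhaf value. They also noted that this model is idealized, and left open how to determine the most robust or the most effective value in advance.

Without a model, the covariance has exponentially many unknown entries and the candidates form an infinite-dimensional family. The available remedy is to compute many candidates and compare them. For weighted Banzhaf values, the one-for-all estimator of Li and Yu (2024) does so with $O(n^{3/2}\log n)$ utility evaluations per seed.

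We show that the choice can be made without computing any data value. Our contributions are the following.

1. For every bounded noise, $\tilde O(\sqrt n/\epsilon^2)$ evaluations and polynomial time suffice to minimize the variance over all semi-values. The additive error is $\epsilon$ times the worst-case variance of the competitor (Theorem 1).
2. Unless $\epsilon$ is exponentially small, every algorithm needs $\Omega(\sqrt n/\epsilon^2)$ evaluations, even for exchangeable noises. Without the axiom of consistency, it needs $\Omega(n/\epsilon^2)$ (Theorem 2).
3. If the utility varies by a bounded amount among subsets of equal size, one non-adaptive sample of size $\tilde O(\sqrt n/\epsilon^2)$ estimates the moments behind the Pearson consistency and effectiveness of every semi-value (Theorem 3).
4. The full family must be searched. Under some exchangeable noise the Shapley value has zero variance, while that of every weighted Banzhaf value is bounded away from zero (Proposition 3).

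## 2 Background

### 2.1 Notations

The training set is $[n]$ with $n\ge4$, and $s=|S|$. Write $\mathbf 1_S$ for the indicator vector of $S$, and $x_i(S)=1$ if $i\in S$ and $-1$ otherwise. Vector norms are Euclidean. The matrix $\Pi=\mathbf I-\frac1n\mathbf 1\mathbf 1^\top$ centers a vector, which leaves its ranking unchanged. For $t\in[0,1]$, set
$$\sigma_t=\sqrt{t(1-t)},\qquad \tau_t=\sqrt{\sigma_t^2+1/n}.$$

A stochastic utility function is a random function $v:2^{[n]}\to\mathbb R$. An algorithm may draw independent copies of $v$, called *seeds*. One *evaluation* returns $v(S)$ for a chosen subset and a chosen seed. The notation $\tilde O$ hides powers of $\log(n/(\epsilon\delta))$, where $\delta$ is the failure probability.

### 2.2 Semi-values and Their Robustness

A probabilistic value has the form
$$\phi_i(v)=\sum_{S\subseteq[n]\setminus i}p_{s+1}\big(v(S\cup i)-v(S)\big),\qquad p_s\ge0,\quad \sum_{s=1}^n\tbinom{n-1}{s-1}p_s=1.$$
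It is a semi-value, written $\phi(v;P)$, if $p_s=\int t^{s-1}(1-t)^{n-s}\,\mathrm dP(t)$ for a probability distribution $P$ on $[0,1]$ (Dubey et al. 1981). This is the restriction imposed by the axiom of consistency of Li and Yu (2023). We abbreviate the $t$-weighted Banzhaf value as $\psi_t(v)=\phi(v;\delta_t)$, so that $\phi(v;P)=\int\psi_t(v)\,\mathrm dP(t)$.

**Assumption 1** (Bounded noises). *For a known $r>0$, almost surely $|v(S)-\mathbb Ev(S)|\le r$ for every $S$.*

The mean utility and the dependence between subsets are unrestricted. We measure robustness by
$$R(P)=\mathbb E\,\big\|\Pi\phi(v;P)-\mathbb E\,\Pi\phi(v;P)\big\|^2 .$$

This is the centered version of the variance reported in Figure 3 of Li and Yu (2023), and it is closely tied to their entropy criterion. Suppose the covariance of $v$ is invariant under relabeling the data, as it is for Kronecker noises. Then $\mathrm{Cov}(\Pi\phi(v;P))=\frac{R(P)}{n-1}\Pi$. The worst-case entropy of the centered values is thus $\frac{n-1}2\log\frac{2\pi eR(P)}{n-1}$, which increases with $R(P)$.

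Let $R_{\max}(P)$ be the supremum of $R(P)$ over all $v$ that satisfy Assumption 1. It is the best bound available without knowledge of the noise structure.

**Proposition 1.** *Let $D(P)=\int\tau_t^{-1}\,\mathrm dP(t)$. Then $\frac2\pi r^2D(P)^2\le R_{\max}(P)\le5r^2D(P)^2$.*

For example, $D\le2$ for the Banzhaf value, $D\le\pi$ for the Shapley value, and $D=\sqrt n$ for leave-one-out.

### 2.3 Choosing Semi-values for Data Valuation

Kwon and Zou (2022b) select a value after estimating the candidates, and Li and Yu (2024) share one sample among all candidates. For a single commonly used semi-value, Li et al. (2026) need $O(\frac n{\epsilon^2}\log\frac1\delta)$ evaluations. Liu et al. (2026) study first-order efficiency for a given target, and Tamine et al. (2025) measure how computed values react to a change of utility. All of these works estimate the values themselves.

The closest technique is due to Matulef et al. (2010) and Saunshi et al. (2022). In our notation, they estimate $\|\psi_t(v)\|^2$ at one fixed $t$ by differentiating noise stability, at a cost independent of $n$. Saunshi et al. use $O(\epsilon^{-3})$ evaluations and suggest higher-degree interpolation, which we adopt. Karchmer et al. (2025) apply this estimator to the verification of attributions.

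Such norms do not determine $R(P)$, because the noises at different $t$ may cancel. We need about $n$ covariances from about $\sqrt n$ evaluations, including covariances between very different subset sizes.

## 3 Main Work

We first give an estimator for these covariances. We then use it to find a robust semi-value, and finally turn to consistency and effectiveness. Proofs are in the appendices.

### 3.1 Efficient Estimator for Covariances

Let $\xi=(v-\mathbb Ev)/r$, and define
$$K(w,t)=\mathbb E\langle\Pi\psi_w(\xi),\Pi\psi_t(\xi)\rangle,\qquad K(P,P')=\iint K\,\mathrm dP\,\mathrm dP'.$$
The kernel $K$ is positive semi-definite, and $R(P)=r^2K(P,P)$.

**Proposition 2.** *Under Assumption 1, let $w\in[0,1]$ and $\eta\in(0,\frac12)$. Using two seeds and $O(\sqrt n\log n\log^3\frac1\eta)$ evaluations, one can construct a random function $Z$ such that, for every $t\in[0,1]$,*
$$|Z(t)|\le L=O(\log^7\tfrac1\eta)\quad\text{and}\quad|\mathbb EZ(t)-\tau_w\tau_tK(w,t)|\le\eta .$$

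The difficult case is $w\ll t\le\frac12$. Membership indicators with means $w$ and $t$ have correlation $O(\sqrt{w/t})$, so averaging products over coupled subsets takes about $t/w$ evaluations. This ratio can be of order $n$.

Instead, we evaluate about $\sqrt{t/w}$ small subsets, favor those with higher utility, and plant their union in one large subset. Their signals add up, and a contraction argument shows that the higher-order terms stay bounded. The same small subsets serve every $t$.

### 3.2 Robustness under Unknown Noises

**Theorem 1.** *Under Assumption 1, let $\epsilon,\delta\in(0,\frac12)$. There is a polynomial-time algorithm that uses $\tilde O(\sqrt n/\epsilon^2)$ evaluations and $\tilde O(1/\epsilon^2)$ seeds, and returns a finitely supported $\hat P$ such that, with probability at least $1-\delta$,*
$$R(\hat P)\le R(P)+\epsilon R_{\max}(P)\quad\text{for every semi-value }P.\tag{1}$$

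**Theorem 2.** *Let $n\ge100$ and $n(3/4)^{n-2}\le\epsilon\le1/56$. Suppose an algorithm, possibly adaptive, makes at most $m$ evaluations and achieves Eq. (1) with probability at least $2/3$ for every $v$ that satisfies Assumption 1 and whose law is invariant under relabeling. Then*
$$m\ge\frac{\sqrt n}{6000\,\epsilon^2}.$$
*If the output and the competitors range over all probabilistic values instead, then $m\ge n/(12000\,\epsilon^2)$.*

**Remark 1.** Suppose a minimizer $P^*$ of $R$ satisfies $R(P^*)\ge\kappa R_{\max}(P^*)$. Running Theorem 1 with accuracy $\kappa\epsilon$ gives $R(\hat P)\le(1+\epsilon)R(P^*)$. For relabeling-invariant covariances, the worst-case entropy of the centered values is then within $\epsilon/2$ per dimension of its minimum. Some slack is unavoidable: by Theorem 2, exact minimization takes exponentially many evaluations.

### 3.3 Consistency and Effectiveness

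A small variance matters only relative to the signal. Fix a unit vector $\mathbf y\perp\mathbf 1$, such as the centered and normalized indicator of the data left intact when some labels are flipped on purpose. Define
$$A(P)=\|\mathbb E\,\Pi\phi(v;P)\|^2,\qquad Q(P)=\mathbb E\|\Pi\phi(v;P)\|^2,\qquad H(P)=\langle\mathbf y,\mathbb E\phi(v;P)\rangle.$$
For a uniformly random datum, $A/Q$ is the Pearson correlation between its centered values under two independent seeds. Likewise, $H/\sqrt Q$ is the correlation of its centered value with its entry of $\mathbf y$. These are the Pearson counterparts of ranking consistency and noisy label detection.

**Theorem 3.** *In place of Assumption 1, suppose that almost surely $|v(S)-v(T)|\le r$ whenever $|S|=|T|$. Let $\epsilon,\delta\in(0,\frac12)$ and $e(P)=\epsilon r^2\int\tau_t^{-2}\,\mathrm dP(t)$. From $\tilde O(\sqrt n/\epsilon^2)$ non-adaptive evaluations, one can construct $\hat A,\hat Q,\hat H$ such that, with probability at least $1-\delta$, every semi-value $P$ satisfies*
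$$|\hat A(P)-A(P)|\le e(P),\qquad|\hat Q(P)-Q(P)|\le e(P),\qquad|\hat H(P)-H(P)|\le\epsilon rD(P).$$

**Remark 2.** The integral in $e(P)$ is at most $1/(w(1-w))$ for $\delta_w$. It is $O(\log n)$ for any fixed bounded density, which covers the usual Beta Shapley values. Given any finite list of candidates with $Q>0$, choose the one that maximizes $\max(\hat A-e,0)/(\hat Q+e)$. Its consistency is at least $(A(P)-4e(P))/Q(P)$ for every $P$ in the list. The number of evaluations does not depend on the list.

## 4 Examples

**Kronecker noises.** Take a Kronecker noise with $\sigma_{12}<\min(\sigma_{11},\sigma_{22})$, and let $w^*$ be the weight in Theorem 1 of Li and Yu (2023). Their Lemma 7 states that the $w^*$-weighted Banzhaf interaction indices are uncorrelated. By Eq. (4) below, $\phi(v;P)-\psi_{w^*}(v)$ involves only indices of order at least two. Hence $R(P)\ge R(\delta_{w^*})$, so their solution is also optimal for our criterion.

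**Other exchangeable noises.** Outside this model, the whole weighted Banzhaf family can be far from optimal.

**Proposition 3.** *For $n\ge25$, some $v$ satisfying Assumption 1, with law invariant under relabeling, has $R=0$ for the Shapley value and $R(\delta_t)\ge r^2$ for every $t\in[0,1]$.*

## 5 Conclusion

Under any bounded noise, a nearly most robust semi-value can be determined before any datum is valued. The cost is $\sqrt n/\epsilon^2$ evaluations up to logarithmic factors, and no model of the covariance is required. The axiom of consistency is what makes this possible. It forces a semi-value to average over neighboring subset sizes, which leaves only about $\sqrt n$ ranges of sizes to examine.

## 6 Limitations

The errors are additive, so distinguishing variances far below $R_{\max}$ is more expensive. The criteria concern exact values and second moments. We do not cover Spearman correlation, F1-scores, or entropy for covariances that are not relabeling-invariant. We do not claim an efficient way to maximize $\hat A/\hat Q$ over all semi-values. The logarithmic factors are large and have not been optimized, and we report no experiments.

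## A Proofs for Propositions 1 and 3

Lemmas 1–3, used throughout, are proved in Appendix D.

### A.1 Basic Formulas

For a probabilistic value, let $q_s=p_s+p_{s+1}$ and $\nu(s)=\binom{n-2}{s-1}q_s$ for $1\le s\le n-1$. By Pascal's rule, $\nu$ is a probability distribution. For a semi-value, $q_s=\int t^{s-1}(1-t)^{n-1-s}\,\mathrm dP$, so $\nu$ is the law of $1+\mathrm{Bin}(n-2,t)$ with $t\sim P$.

Collecting the coefficient of each $u(S)$ gives
$$\Pi\phi(u)=\sum_{0<s<n}q_s\,u(S)\,\Pi\mathbf 1_S,\qquad\|\Pi\mathbf 1_S\|^2=\frac{s(n-s)}n,\qquad\binom nsq_s=\frac{n(n-1)}{s(n-s)}\nu(s),\tag{2}$$
where the sum runs over subsets $S$.

If $u(S)=a(s)x_i(S)$, then Eq. (2) gives $\phi_i(u)-\phi_l(u)=2\,\mathbb E_\nu[a]$ for every $l\ne i$. Therefore
$$\Pi\phi(u)=2\,\mathbb E_\nu[a]\;\Pi\mathbf 1_{\{i\}}.\tag{3}$$

For $t\in(0,1)$, let $\mu_t$ include each datum independently with probability $t$. The functions $\chi^t_A(S)=\prod_{i\in A}(\mathbb 1[i\in S]-t)/\sigma_t$ form an orthonormal basis of $L^2(\mu_t)$ (O'Donnell 2014, Chapter 8). Let $\hat u_t(A)$ be the coefficients of $u$ in this basis.

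The vector $\psi_z(u)$ is the gradient at $z\mathbf 1$ of the multilinear extension of $u$ (Owen 1972). Thus
$$\sigma_t\,\psi_z(u)_i=\sum_{A\ni i}\hat u_t(A)\Big(\frac{z-t}{\sigma_t}\Big)^{|A|-1},\qquad\text{and in particular}\quad\sigma_t\,\psi_t(u)_i=\hat u_t(\{i\}).\tag{4}$$
This polynomial identity also defines $\psi_z$ for complex $z$.

### A.2 Proof for Proposition 1

The upper bound follows from Lemma 1(a) and the triangle inequality.

For the lower bound, let $\mathbf z$ be a standard Gaussian vector in $\mathbf 1^\perp$, and let $v(S)=r\,\mathrm{sign}\langle\mathbf z,\mathbf 1_S\rangle$. Then $\mathbb Ev=0$. By the Cauchy–Schwarz inequality and Eq. (2),
$$\sqrt{(n-1)R(P)}\ge\mathbb E\langle\mathbf z,\Pi\phi(v;P)\rangle=r\sqrt{\frac2\pi}\,(n-1)\,\mathbb E_\nu\sqrt{\frac n{s(n-s)}}.$$
Given $t$, we have $\mathbb E[s(n-s)]=(n-1)+(n-2)(n-3)\sigma_t^2\le n(n-1)\tau_t^2$. Jensen's inequality, applied for each $t$, gives $\sqrt{R(P)}\ge r\sqrt{2/\pi}\,D(P)$. ∎

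### A.3 Proof for Proposition 3

Draw $i\in[n]$ and $\theta\in[0,2\pi]$ independently and uniformly. Let $v(S)=r\cos\big(\theta+\frac{2\pi s}{n-1}\big)x_i(S)$, which has mean zero. By Eq. (3),
$$R(P)=2r^2\Big(1-\frac1n\Big)\Big|\mathbb E_\nu\,e^{2\pi\sqrt{-1}\,s/(n-1)}\Big|^2.$$
For the Shapley value, $\nu$ is uniform on $\{1,\dots,n-1\}$, so the expectation vanishes. For $\delta_t$, its squared modulus is
$$\Big(1-4\sigma_t^2\sin^2\frac\pi{n-1}\Big)^{n-2}\ge1-\frac{\pi^2}n.$$
Finally, $2(1-\frac1n)(1-\frac{\pi^2}n)\ge1$ for $n\ge25$. ∎

## B Prerequisites and Proof for Theorem 1

Throughout, $d\ge2$ is an integer. The grid $G$ and the weights $\ell_g$ come from Lemma 2, and the random pair $(\rho,c)$ comes from Lemma 3.

### B.1 Inner Products across Subset Sizes

Let $0<w\le t\le\frac12$ and $|u|,|u'|\le1$. Put
$$x=\sqrt{t/w},\qquad a=\lceil x/8\rceil,\qquad\kappa_1=\sqrt{\frac{w(1-t)}{t(1-w)}}.$$
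Then $a\le x$ and $a\kappa_1\ge1/(8\sqrt2)$. Since $aw\le t$, there is $b\in[0,1]$ with $(1-b)(1-w)^a=1-t$. Consider the following procedure.

1. Repeat $a$ times: draw $S,S'\sim\mu_w$ independently, keep $S$ with probability $\frac12+\frac14(u(S)-u(S'))$, and keep $S'$ otherwise.
2. Draw $(\rho,c)$. In each kept set, independently with probability $1-\rho$, replace each membership indicator by a fresh Bernoulli$(w)$ variable. Call the results $X_1,\dots,X_a$.
3. Draw $X_0\sim\mu_b$, set $T=X_0\cup X_1\cup\dots\cup X_a$, and return $Y=2c\,u'(T)/(a\kappa_1)$.

The square-root cost is analogous to that of classical algorithms for Forrelation (Aaronson and Ambainis 2015). Here, however, $u'$ is an arbitrary bounded function.

**Proposition 4.** *We have $|Y|=O(d^3)$ and $\big|\mathbb EY-\sigma_w\sigma_t\langle\psi_w(u),\psi_t(u')\rangle\big|=O(d^32^{-d})$.*

*Proof.* For complex $z$, define $h_z=\frac12\sum_{A\ne\emptyset}z^{|A|}\hat u_w(A)\chi^w_A$. Its $L^2(\mu_w)$ norm is at most $|z|/2$ when $|z|\le1$.

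A kept set has density $1+\frac12(u-\mathbb E_{\mu_w}u)=1+h_1$ with respect to $\mu_w$. Given $\rho$, the sets $X_1,\dots,X_a$ are therefore independent with density $1+h_\rho$. Let $\mathbb E_0$ denote expectation when they follow $\mu_w$ instead, in which case $T\sim\mu_t$. Then $\mathbb E[u'(T)\mid\rho]=F(\rho)$ for the polynomial
$$F(z)=\mathbb E_0\Big[u'(T)\prod_{j=1}^a\big(1+h_z(X_j)\big)\Big].$$

*The derivative at zero.* Under $\mathbb E_0$, different data are independent. Fix a datum $i$, and for $J\subseteq[a]$ put $\chi_J=\prod_{j\in J}\chi^w_{\{i\}}(X_j)$.

For non-empty $J$, the variable $\chi_J$ has mean zero and equals $(-w/\sigma_w)^{|J|}$ whenever $i\notin T$. Hence
$$\mathbb E_0[\chi_J\mid T]=\kappa_{|J|}\,\chi^t_{\{i\}}(T),\qquad\kappa_m=-\frac{1-t}{\sigma_t}\Big(-\frac w{\sigma_w}\Big)^m.\tag{5}$$
This agrees with the earlier definition of $\kappa_1$. Together with Eq. (4), it gives
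$$F'(0)=\frac{a\kappa_1}2\,\sigma_w\sigma_t\langle\psi_w(u),\psi_t(u')\rangle.$$
By Lemma 3, it remains to show that $|F(z)|\le2$ for $|z|\le1$.

*The bound on the disc.* If $a=1$, then $|F(z)|\le3/2$. Otherwise $x>8$ and $a\le x/4$. Fix $1\le k\le a$, and let $\lambda=\sqrt{2k}/x<1$.

For one datum $i$, define a linear map $\mathcal M$ on the orthonormal family $\{\chi_J\}_{J\subseteq[k]}$ by
$$\mathcal M1=1,\qquad\mathcal M\chi_J=\lambda^{-|J|}\kappa_{|J|}\,\chi^t_{\{i\}}\quad(J\ne\emptyset).$$
This map is an $L^2$ contraction, because $1\perp\chi^t_{\{i\}}$ and
$$\sum_{J\ne\emptyset}\lambda^{-2|J|}\kappa_{|J|}^2=\frac{1-t}t\Big[\Big(1+\frac w{(1-w)\lambda^2}\Big)^k-1\Big]\le\frac{1-t}t(e^t-1)\le1.$$
Here we used $w/((1-w)\lambda^2)\le t/k$ and $e^t\le1/(1-t)$.

The tensor product of these maps over all $n$ data is also a contraction. By Eq. (5), it sends $\prod_{j=1}^kh_{\lambda z}(X_j)$ to $\mathbb E_0[\prod_{j=1}^kh_z(X_j)\mid T]$. The former has norm at most $(\lambda/2)^k$, so
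$$\Big|\mathbb E_0\Big[u'(T)\prod_{j=1}^kh_z(X_j)\Big]\Big|\le\Big(\frac{\sqrt{2k}}{2x}\Big)^k.$$
Expand the product in $F$, and use $\binom ak\le(ea/k)^k$ and $a\le x/4$. This yields
$$|F(z)|\le1+\sum_{k\ge1}\Big(\frac{e\sqrt2}{8\sqrt k}\Big)^k\le1+\sum_{k\ge1}2^{-k}=2.\qquad∎$$

### B.2 Proof for Proposition 2

Draw two seeds $v,v'$ and two independent uniform permutations $\beta,\beta'$ of $[n]$. Set
$$\Delta=v-v',\qquad u=\frac{\Delta-\Delta\circ\beta}{4r},\qquad u'=\frac{\Delta-\Delta\circ\beta'}{4r}.$$
Both $u$ and $u'$ are bounded by one, and each of their values costs four evaluations. By symmetry, $\mathbb E_\beta\psi_t(\Delta\circ\beta)=(\mathbf I-\Pi)\psi_t(\Delta)$. Consequently,
$$\mathbb E\langle\psi_w(u),\psi_t(u')\rangle=K(w,t)/8.\tag{6}$$

Write $\bar g=\min(g,1-g)$. For $g,g'\in G$, we obtain an estimate $Y(g,g')$ of $\sigma_g\sigma_{g'}\langle\psi_g(u),\psi_{g'}(u')\rangle$ as follows.

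- If $g>\frac12$, use $\psi_g(u)=-\psi_{\bar g}(u^c)$, where $u^c(S)=u([n]\setminus S)$. Treat $g'$ and $u'$ likewise.
- Apply Proposition 4 with parameters $\bar g$ and $\bar g'$, performing Step 1 on the function with the smaller parameter.

Fix $g$. We count the cost of all $g'$ together, noting that $a\le1/\sqrt{2\bar g}\le1/\sigma_g$ when $\bar g$ is the smaller parameter.

- For all $g'$ with $\bar g'\ge\bar g$, Step 1 depends on $g'$ only through $a$. One list of $\lfloor1/\sigma_g\rfloor$ kept sets serves them all, and each needs one further value of $u'$. Sharing the list does not change the law of any single $Y(g,g')$.
- Each $g'$ with $\bar g'<\bar g$ costs $O(1/\sigma_{g'})$ evaluations.

By Lemma 2(i), the total for this $g$ is $O(d^2\sqrt n\log n)$. We do this for the at most $d$ points $g$ with $\ell_g(w)\ne0$, and return
$$Z(t)=8\sum_{g,g'}\ell_g(w)\,\ell_{g'}(t)\,\frac{\tau_w\tau_t}{\sigma_g\sigma_{g'}}\,Y(g,g').$$

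By Lemma 2(ii), the absolute values of the coefficients sum to $O(d^4)$. Thus $|Z|=O(d^7)$. Proposition 4, Lemmas 1(a) and 2(iii), and Eq. (6) bound the bias by $O(d^72^{-d})$. A choice of $d=O(\log\frac1\eta)$ makes this at most $\eta$. ∎

### B.3 Proof for Theorem 1

We combine multiplicative weights with sampled rows of $K$, in the spirit of Clarkson et al. (2012). We use the standard regret bound: with $M$ experts and losses in $[-\Lambda,\Lambda]$, exponential weights has regret at most $\Lambda\sqrt{2T\ln M}$ over $T$ rounds, for every loss sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

*Discretization.* Let $\eta=\epsilon/128$ and $N=2\lceil8n^2/\eta\rceil$. Given $P$, obtain $P'$ by rounding $t$ to the nearest multiple of $1/N$.

Each coordinate of $\psi_t(\xi)$ is the mean of a function bounded by $2$ under a product measure. Hence $\|\psi_t(\xi)\|\le2\sqrt n$ and $\|\psi_t(\xi)-\psi_{t'}(\xi)\|\le4n^{3/2}|t-t'|$. Moreover, rounding changes $\tau_t^2$ by at most $1/n$. It follows that
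$$K(P',P')\le K(P,P)+\eta,\qquad D(P')\le\sqrt2\,D(P).\tag{7}$$

Note that $1\le D\le\sqrt n$. For $B\in\{2,4,\dots,2^{\lceil\log_2n\rceil}\}$, let $\mathcal P_B$ contain the distributions on the multiples of $1/N$ that satisfy $D\le B$. It contains $\delta_{1/2}$. Being a simplex cut by one half-space, it has at most $(N+1)^2$ vertices, each with at most two atoms.

*The algorithm.* For each $B$, run exponential weights on these vertices for $T$ rounds. Let $P_k\in\mathcal P_B$ be the mixture in round $k$. Draw $w_k$ from the distribution $\mathrm dP_k(w)/(\tau_wD(P_k))$. Obtain $Z_k$ from Proposition 2 at $w_k$ with fresh randomness, and use the linear loss
$$\mathcal L_k(P)=D(P_k)\int\frac{Z_k(t)}{\tau_t}\,\mathrm dP(t).$$
Define
$$\bar P_B=\frac1T\sum_kP_k,\qquad U_B=\frac1T\sum_k\mathcal L_k(P_k)+2\eta B^2.$$
The output $\hat P$ is the $\bar P_B$ with the smallest $U_B$.

*Analysis.* On $\mathcal P_B$ we have $|\mathcal L_k|\le LB^2$. Given the past, the mean of $\mathcal L_k(P)$ is within $\eta B^2$ of $K(P_k,P)$. This also holds for $P=P_k$.

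Take $T=\Theta(L^2\eta^{-2}\log(N/\delta))$ with a sufficiently large constant. The average regret is then at most $\eta B^2$. Apply Azuma's inequality to the iterates and to each vertex, and extend to mixtures by linearity. With probability at least $1-\delta$, for every $B$ and every $P\in\mathcal P_B$,
$$\frac1T\sum_kK(P_k,P_k)\le U_B,\qquad\frac1T\sum_k\mathcal L_k(P)\le K(\bar P_B,P)+2\eta B^2.$$

By convexity, the first inequality gives $K(\bar P_B,\bar P_B)\le U_B$. The regret bound, the second inequality and positive semi-definiteness give
$$U_B\le K(\bar P_B,P)+5\eta B^2\le\tfrac12\big(U_B+K(P,P)\big)+5\eta B^2.$$
Therefore $K(\hat P,\hat P)\le U_B\le K(P,P)+10\eta B^2$ for every $B$ and every $P\in\mathcal P_B$.

Now take any semi-value $P$, and let $B$ be the smallest level with $B\ge D(P')$. Then $B^2\le4D(P')^2\le8D(P)^2$. By Eq. (7) and Proposition 1,
$$R(\hat P)\le R(P)+81\eta r^2D(P)^2\le R(P)+\tfrac{81\pi}2\,\eta R_{\max}(P)\le R(P)+\epsilon R_{\max}(P).$$

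There are $O(T\log n)=\tilde O(\epsilon^{-2})$ calls to Proposition 2. Each round takes polynomially many arithmetic operations. ∎

## C Proofs for Theorems 2 and 3

### C.1 Proof for Theorem 2

By scaling, assume $r=1$. Put $\gamma=14\epsilon\le\frac14$.

*The instances.* Let $M=\lfloor(n-2)/(4\sqrt n)\rfloor+1\ge\max(3,\sqrt n/5)$. For $j\in[M]$, define
$$t_j=\frac14+\frac{2(j-1)\sqrt n}{n-2}\in\Big[\frac14,\frac34\Big],\qquad W_j=\{s:|s-1-(n-2)t_j|<\sqrt n\},$$
and let $W_0=\emptyset$. These windows are disjoint.

In instance $j$, a seed consists of a uniform $i\in[n]$, a uniform sign $\zeta$, and signs $b_S$ with means $\frac12-\gamma\,\mathbb 1[s\in W_j]$, all independent. Set $v(S)=\zeta\,x_i(S)\,b_S$. This utility has mean zero, is bounded by one, and has a relabeling-invariant law.

By Eqs. (2) and (3), every probabilistic value has
$$R=\Big(1-\frac1n\Big)\big(1-2\gamma\nu(W_j)\big)^2+\sum_Sq_s^2\,\mathrm{Var}(b_S)\,\|\Pi\mathbf 1_S\|^2.$$
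Since $\sum_Sq_s\|\Pi\mathbf 1_S\|^2=n-1$, the last sum lies in $[0,\,n\max_sq_s]$.

*A successful output reveals $j$.* The competitor $\delta_{t_j}$ satisfies
$$\nu(W_j)\ge\tfrac34,\qquad\max_sq_s\le(\tfrac34)^{n-2},\qquad R_{\max}\le\tfrac{16}3.\tag{8}$$
The first bound is Chebyshev's inequality, and the last is Lemma 1(a). An output with $\nu(W_j)\le\frac12$ exceeds the variance of this competitor by at least
$$\Big(1-\frac1n\Big)\Big[(1-\gamma)^2-\big(1-\tfrac32\gamma\big)^2\Big]-\epsilon\ge\frac\gamma2-\epsilon=6\epsilon>\frac{16}3\epsilon.$$
So success implies the event $E_j$ that the output has $\nu(W_j)>\frac12$. These events are disjoint.

*Finding $j$ is expensive.* We use the standard bandit argument (Auer et al. 2002). Reveal $(i,\zeta)$ for every seed, and assume without loss of generality that no evaluation is repeated. Each evaluation then reveals one independent coin.

Let $m_j$ be the expected number of evaluations with $s\in W_j$ in instance $0$, so that $\sum_jm_j\le m$. Only these coins differ between instances $0$ and $j$. Each has Kullback–Leibler divergence at most $(\gamma/2)^2/(3/16)=4\gamma^2/3$. The chain rule and Pinsker's inequality give
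$$\tfrac23\le\Pr\nolimits_j(E_j)\le\Pr\nolimits_0(E_j)+\gamma\sqrt{2m_j/3}.$$
Averaging over $j$ yields $\frac23\le\frac13+\gamma\sqrt{2m/(3M)}$. Hence $m\ge M/(6\gamma^2)\ge\sqrt n/(6000\epsilon^2)$.

*Probabilistic values.* Use instead the windows $\{k,k+1\}$ for even $k\in[\frac n4,\frac n2-1]$. There are $M\ge n/10$ of them. As the competitor, take $p_{k+1}=1/\binom{n-1}k$ and all other weights zero. It suffices to verify Eq. (8).

This competitor has $\nu(\{k,k+1\})=1$, and $\binom{n-1}k\ge3.5^{n/4}\ge(4/3)^n$. For a unit vector $\mathbf z\perp\mathbf 1$, the mean of $\langle\mathbf z,\mathbf 1_S\rangle^2$ over subsets of size $s$ is $\frac{s(n-s)}{n(n-1)}$. So for $|u|\le1$, Eq. (2) and the Cauchy–Schwarz inequality give
$$\|\Pi\phi(u)\|\le\mathbb E_\nu\sqrt{\frac{n(n-1)}{s(n-s)}}\le\sqrt{\frac{16}3}.$$
Thus Eq. (8) holds, and $m\ge M/(6\gamma^2)\ge n/(12000\epsilon^2)$. ∎

### C.2 Proof for Theorem 3

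In each round, draw fresh seeds and independent uniform permutations $\beta,\beta'$. Set $u=(v-v\circ\beta)/r$ and $u'=(v'-v'\circ\beta')/r$, both bounded by one. Let $\Gamma(w,t)=\mathbb E\langle\psi_w(u),\psi_t(u')\rangle$.

As in Appendix B.2, averaging over the permutations centers the values. So $r^2\iint\Gamma\,\mathrm dP\,\mathrm dP$ equals $A(P)$ if $v'$ is independent of $v$, and $Q(P)$ if $v'=v$. The same procedure handles both cases.

Draw $(\rho,c)$ and a uniform $\mathbf U\in[0,1]^n$. Obtain $\mathbf U'$ by resampling each coordinate independently with probability $1-\rho$. For $g\in G$, let
$$S_g=\{i:U_i\le g\},\qquad T_g^+=\{i:U_i'\le g\},\qquad T_g^-=\{i:U_i'\ge1-g\}.$$
With $6|G|$ evaluations, we obtain all $|G|^2$ statistics
$$c\,u(S_g)\big(u'(T_{g'}^+)-u'(T_{g'}^-)\big).$$

The membership indicators of $S_g$ and $T^\pm_{g'}$ have correlation $\rho\kappa_\pm$, where $|\kappa_\pm|\le1$ and
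$$\sigma_g\sigma_{g'}\kappa_+=\min(g,g')-gg',\qquad\sigma_g\sigma_{g'}\kappa_-=\max(0,g+g'-1)-gg'.$$
Given $u,u',\rho,c$, the statistic therefore has mean $cF(\rho)$, with
$$F(z)=\sum_Az^{|A|}\big(\kappa_+^{|A|}-\kappa_-^{|A|}\big)\,\hat u_g(A)\,\hat u'_{g'}(A).$$
Parseval's identity and the Cauchy–Schwarz inequality give $|F|\le2$ on the unit disc. By Eq. (4), $F'(0)=\min(\bar g,\bar g')\langle\psi_g(u),\psi_{g'}(u')\rangle$.

Average over $O(d^6\eta^{-2}\log(|G|/\delta))$ rounds and divide by $\min(\bar g,\bar g')$. By Hoeffding's inequality and Lemma 3, with probability at least $1-\delta/3$, every $\Gamma(g,g')$ is estimated within
$$(\eta+32d^32^{-d})(\sigma_g^{-2}+\sigma_{g'}^{-2}).$$
Interpolate with the weights $\ell_g(w)\ell_{g'}(t)$. By Lemmas 1(a) and 2, every $\Gamma(w,t)$ is then estimated within $O(d^4\eta+d^72^{-d})(\tau_w^{-2}+\tau_t^{-2})$.

For $H$, draw $S\sim\mu_g$. The variable $u(S)\sum_iy_i\chi^g_{\{i\}}(S)$ has mean $\sigma_gH(\delta_g)/r$ and second moment at most one. A median of means with $O(\eta^{-2}\log(|G|/\delta))$ samples per grid point estimates all these means within $\eta$, with probability at least $1-\delta/3$. Interpolation then estimates every $H(\delta_t)$ within $O(d^2\eta+d2^{-d})\,r/\tau_t$.

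Choose $d=O(\log\frac1\epsilon)$ large enough and $\eta=\Theta(\epsilon/d^4)$ small enough. Integrating the estimates against $P\times P$ and $P$ proves the three bounds. Since $|G|=O(d\sqrt n)$, the total number of evaluations is $\tilde O(\sqrt n/\epsilon^2)$. ∎

## D Lemmas

**Lemma 1.** *Let $|u|\le1$.*

*(a) For $t\in[0,1]$, we have $\|\psi_t(u)\|\le\min(1/\sigma_t,2\sqrt n)\le\sqrt5/\tau_t$.*

*(b) For $t\in(0,1)$ and $z\in\mathbb C$, we have $\sigma_t\|\psi_z(u)\|\le\exp(n|z-t|^2/\sigma_t^2)$.*

*Proof.* The bound $1/\sigma_t$ follows from Eq. (4) and Parseval's identity. The bound $2\sqrt n$ holds because each coordinate has absolute value at most $2$. Since $\tau_t^2\min(\sigma_t^{-2},4n)\le5$, part (a) follows.

For (b), let $\omega=|z-t|^2/\sigma_t^2$, and let $\mathbf a\in\mathbb C^n$ be a unit vector. By Eq. (4) and two uses of the Cauchy–Schwarz inequality,
$$\Big|\sigma_t\sum_ia_i\psi_z(u)_i\Big|^2\le\sum_{A\ne\emptyset}\omega^{|A|-1}|A|\sum_{i\in A}|a_i|^2=\sum_{k=0}^{n-1}\binom{n-1}k(k+1)\omega^k\le(1+n\omega)e^{n\omega}\le e^{2n\omega}.\qquad∎$$

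The next two lemmas use the $d$ Chebyshev nodes of an interval, which are the affine images of $z_k=\cos\frac{(2k-1)\pi}{2d}$. On $[-1,1]$, their Lagrange polynomials are $\frac1d\big(1+2\sum_{j=1}^{d-1}T_j(z_k)T_j\big)$, where $T_j$ is the $j$-th Chebyshev polynomial. Each is therefore bounded by $2$ on the interval. If the interval has half-length $h$, every node is at distance at least $h(1-\cos\frac\pi{2d})\ge h/d^2$ from its endpoints.

**Lemma 2.** *There are a set $G\subset(0,1)$ and weights $\ell_g(t)$, for $g\in G$ and $t\in[0,1]$, with the following properties.*

*(i) $|G|=O(d\sqrt n)$ and $\sum_{g\in G}1/\sigma_g=O(d^2\sqrt n\log n)$.*

*(ii) For each $t$, at most $d$ weights are non-zero. These satisfy $|\ell_g(t)|\le2$ and $\tau_t\le9d\,\sigma_g$.*

*(iii) If $|u|\le1$, then $\tau_t\big\|\psi_t(u)-\sum_g\ell_g(t)\psi_g(u)\big\|=O(d2^{-d})$.*

*Proof.* Let $J=\lceil\sqrt n\rceil$. Cover $[0,\frac12]$ by the intervals $I_j=\big[\frac{(j-1)^2}{2J^2},\frac{j^2}{2J^2}\big]$ for $j\in[J]$, and cover $[\frac12,1]$ by their mirror images. Let $G$ contain the $d$ Chebyshev nodes of every interval. Assign each $t$ to one interval containing it, and use the Lagrange weights of that interval. By symmetry, it suffices to consider $t\in I_j$.

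The midpoint $t_0$ of $I_j$ satisfies $t_0\ge j^2/(4J^2)$, and the half-length satisfies $h\le j/(2J^2)$. Every node $g$ of $I_j$ is at least $t_0/d^2$. Using $\sigma_z^2\ge z/2$ on $[0,\frac12]$ and $1/n\le4/J^2$, we obtain
$$\sigma_{t_0}^2\ge\frac{j^2}{8J^2},\qquad\sigma_g\ge\frac j{3Jd},\qquad\tau_t\le\frac{3j}J.$$
These bounds prove (i) and (ii).

They also give $nh^2/\sigma_{t_0}^2\le2$. By Lemma 1(b), $\|\psi_z(u)\|\le e^8/\sigma_{t_0}$ on the disc $|z-t_0|\le2h$. By Cauchy's estimates, the Taylor polynomial of degree $d-1$ at $t_0$ has error at most $e^82^{1-d}/\sigma_{t_0}$ on $I_j$.

Interpolation reproduces this polynomial, so its error is at most $1+2d$ times as large. Since $\tau_t\le9\sigma_{t_0}$, part (iii) follows. ∎

**Lemma 3.** *There is a random pair $(\rho,c)$ with $\rho\in[0,\frac12]$ and $|c|\le8d^3$ such that every polynomial $F$ with $|F|\le2$ on the complex unit disc satisfies*
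$$|\mathbb E[cF(\rho)]-F'(0)|\le32d^32^{-d}.$$

*Proof.* Let $\rho$ be a uniformly chosen Chebyshev node of $[0,\frac12]$, let $\ell$ be its Lagrange polynomial, and set $c=d\,\ell'(0)$. Markov's inequality for polynomials gives $|\ell'(0)|\le4d^2\max_{[0,1/2]}|\ell|\le8d^2$.

The identity $\mathbb E[cF(\rho)]=F'(0)$ is exact for degrees below $d$. By Cauchy's estimates, all coefficients of $F$ have modulus at most $2$. The terms of degree at least $d$ therefore sum to at most $4\cdot2^{-d}$ in modulus on $[0,\frac12]$, and they do not affect $F'(0)$. ∎
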